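# Higher Order Influence Functions with Clipped Nuisance Functions: The Minimax Exponent

Claude

*Autonomous unpublished manuscript*

KEY WORDS: Higher order influence functions, Weighted average treatment effect, Clipped propensity score, Honest confidence intervals, Minimax rates.

## Abstract

We find the exponent of the optimal length of honest confidence intervals for the weighted average treatment effect functional when the outcome regression and the propensity score are β-Hölder functions of d covariates, each clipped at a known floor. The outcome is bounded, and the covariate density is positive and sufficiently smooth. Clipping does not change the rate at which the two functions can be estimated. It does raise the critical smoothness for root-n inference from $d/4$ to $d^2/(2d+12)$ when $6\le d\le18$, and to $d(d-6)/(2d-4)$ when $d\ge18$.

## 1. Introduction

First order estimators of a treatment effect are root-n consistent when the nuisance functions have Hölder smoothness $\beta>d/2$. Higher order influence functions lower this requirement to $\beta>d/4$. Below $d/4$ they attain the minimax rate $n^{-4\beta/(4\beta+d)}$, provided the covariate density is smooth enough (Robins et al. 2008, 2009; see Bickel and Ritov 1988 for the quadratic functional of a density).

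These rates depend only on $\beta/d$. Li et al. (2005) used this fact to study problems with $10\le d\le50$ and $1<\beta<20$ through simulations with $d=1$. Their simulated propensity score is $\max\{\operatorname{expit}h(x),0.1\}$ with $h$ Hölder. The floor is harmless for $\beta\le1$, since it preserves the Hölder class. For larger $\beta$ it creates a kink along an unknown surface. The kink has no effect on the rate of estimation of the propensity score, so one might expect it to have none on the treatment effect.

We show that this expectation is wrong. When both nuisance functions may be clipped, we determine the minimax exponent. It has three regimes and is not a function of $\beta/d$. The root-n threshold lies within 3 of the first order threshold $d/2$. Thus in high dimension a single known kink in the link removes almost all of the gain from higher order methods. A lower bound of the same kind holds when only the propensity score is clipped and the law of the outcome given treatment and covariates is known.

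First order estimators are known to be minimax in structure-agnostic models, which assume no smoothness (Balakrishnan et al. 2023). Our model keeps the smoothness assumption and the link is known. It is also known that $h\mapsto\max(h,0)$ preserves $L_2$ Sobolev smoothness only below $3/2$ (Bourdaud and Meyer 1991). This explains our first breakpoint but does not give the rate, because the data partly reveal where the kink lies. Higher order corrections on learned spaces are studied by Chernozhukov and Shi (2026). We need a learned space of large dimension with an optimal worst case approximation error.

Section 2 constructs the estimator and Section 3 states the results. Section 4 describes their limits. Proofs are in the Appendix.

### 1.1 The Weighted Average Treatment Effect (WATE) Functional under Clipping

We observe $2n$ i.i.d. copies of $(Y,A,X)$, with $A$ binary and $X\in[0,1]^d$. Put $b(X)=E[Y|X]$ and $\omega(X)=E[A|X]$. The WATE functional is

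$$\psi=E[(Y-b(X))(A-\omega(X))].$$

The choice $Y=A$ gives $v=E[\operatorname{var}(A|X)]$, and the weighted average treatment effect itself is $\psi/v$.

Let $m=\lceil\beta\rceil-1$. The ball $H(\beta,K)$ consists of the functions whose derivatives of order at most $m$ are bounded by $K$, and whose derivatives of order $m$ are $(\beta-m)$-Hölder with constant $K$. Write $h_+=\max(h,0)$. The model $\mathcal M$ imposes the following conditions, with known constants.

(a.1) $0\le Y\le1$.

(a.2) $b=c_b+(h_b)_+$ and $\omega=c_\omega+(h_\omega)_+$, where $c_b,c_\omega\in(0,1)$ and $h_b,h_\omega\in H(\beta,K)$.

(a.3) $X$ has a density $g\in H(\beta_g,K_g)$ with $g\ge1/K_g$, where $\beta_g>d/4$ and $K_g\ge1$.

Clipping is a contraction in the supremum norm, and the clipped class contains a translated Hölder ball. So the $L_2$ minimax rate for $b$ and $\omega$ is still $n^{-\beta/(2\beta+d)}$. We assume $\beta<d/2$, since otherwise the first order estimator is root-n consistent. Define

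$$s=\begin{cases}2\beta,&\beta\le3/2,\\[2pt] 3,&3/2\le\beta\le(d+9)/4,\\[2pt] \dfrac{5d-2\beta}{d+2\beta-6},&\beta\ge(d+9)/4,\end{cases}\qquad\qquad \gamma=\frac{2\beta+sd/(d+2s)}{2\beta+d}.\tag{1}$$

In the three regimes, $\gamma$ equals respectively

$$\gamma_1=\frac{4\beta}{4\beta+d},\qquad\gamma_2=\frac{2\beta(d+6)+3d}{(2\beta+d)(d+6)},\qquad\gamma_3=\frac{2\beta(d-2)+5d}{2\beta(d-2)+d(d+4)}.$$

Fix $0<\alpha<1/2$. An interval is *honest* if its coverage is at least $1-\alpha$ throughout the model. The *optimal length* is the infimum, over honest intervals, of the maximal expected length.

Constants $c,C$ may change from line to line and never depend on $n$. We write $|S|$ for the volume of a set $S$.

## 2. Design of the Estimator

Divide the data into a training sample and an analysis sample, each of size $n$. Fix a small $\varepsilon>0$. Let $\ell$ be the largest power of 2 not exceeding $n^{-1/(2\beta+d)}$, and put $w=\ell^{d/(d+2s)}$. We use the training sample, with empirical measure $\mathbb P_n$, to build a linear space $V_b$ in three steps.

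**Step 1: a confidence set.** Let $J$ be the dimension of the space of polynomials of degree at most $m$. For a cube $Q$, let $\mathcal A(Q)$ be the family of subsets of $Q$ defined by at most $2J+2$ strict or weak inequalities in such polynomials. Fix a finite $1/n$-net of $H(\beta,K)$ in the supremum norm, contained in the ball. Let $\mathcal H$ consist of the members $h$ of the net that satisfy

$$\big|\mathbb P_n[1_S(X)\{Y-c_b-h_+(X)\}]\big|\le t_Q:=(|Q|/n)^{1/2}\log n\tag{2}$$

for every dyadic cube $Q$ of side $\lambda\in[\ell,1]$ and every $S\in\mathcal A(Q)$. If $\mathcal H$ is empty, set $V_b=\{0\}$.

**Step 2: pieces.** Fix such a cube $Q$, and let $P_h$ be the degree $m$ Taylor polynomial of $h$ at its center. There is a constant $C_0\ge K$ with $|h-P_h|\le C_0\lambda^\beta$ on $Q$. Put $C_1=2^{\beta+3}C_0$.

From $\{P_h:h\in\mathcal H\}$ choose a basis $P_1,P_2,\ldots$ of their span with maximal absolute determinant. By Cramer's rule, every $P_h$ has coefficients in $[-1,1]$ in this basis. Define

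$$\Omega_Q=\{x\in Q:\ |P_j(x)|\le2C_1\lambda^\beta\text{ for all }j\}.$$

A net of the coefficient vectors gives a set $\mathcal H_Q\subset\mathcal H$ of bounded cardinality such that every $P_h$ is within $C_0\lambda^\beta$ on $\Omega_Q$ of some $P_{h'}$ with $h'\in\mathcal H_Q$.

If $\lambda=\ell$, the only *piece* of $Q$ is $\Omega_Q$. If $\lambda>\ell$, its pieces are

$$\Omega_Q\cap\{P_{h'}<-6C_0\lambda^\beta\}\quad\text{and}\quad\Omega_Q\cap\{P_{h'}>6C_0\lambda^\beta\},\qquad h'\in\mathcal H_Q.\tag{3}$$

**Step 3: charts.** Pieces can be thin and curved. Rescale $Q$ to the unit cube, and apply Proposition 2 of the Appendix to each piece and the polynomials $P_j/(2C_1\lambda^\beta)$. Apart from a negligible set, the piece is covered by at most $Cn^\varepsilon$ charts in which these polynomials have bounded derivatives.

Assign each covered point of $[0,1]^d$, measurably, to one chart and one preimage under it. Let $V_b$ consist of the functions that vanish at uncovered points and that, in the coordinates of each chart, are piecewise polynomial of degree at most $m$ in each variable on a grid of $N^d$ cubes. Here $N=\lceil\lambda/(\ell w)\rceil$.

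Construct $V_\omega$ in the same way from $A$.

From the training sample also compute $[0,1]$-valued estimators $\hat b,\hat\omega$ with $L_2$ errors $O_P(n^{-\beta/(2\beta+d)})$, uniformly over $\mathcal M$. Least squares over an $\ell^\beta$-net of the clipped class, followed by truncation, will do. Let $\hat g$ be a standard density estimator with uniform error $O_P((n/\log n)^{-\beta_g/(2\beta_g+d)})$, truncated to $[1/K_g,K_g]$.

Let $V=V_b+V_\omega+\operatorname{span}(1,\hat b,\hat\omega)$, and let $\widehat K$ be the kernel of the projection onto $V$ in $L_2(\hat g)$. On the analysis sample put $\hat\epsilon_i=Y_i-\hat b(X_i)$ and $\hat\Delta_i=A_i-\hat\omega(X_i)$. We use the second order estimator of Robins et al. (2008) with this kernel:

$$\hat\psi=\frac1n\sum_i\hat\epsilon_i\hat\Delta_i-\frac1{n(n-1)}\sum_{i\ne j}\hat\epsilon_i\widehat K(X_i,X_j)\hat\Delta_j.\tag{4}$$

## 3. Results

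**Theorem 1.** *Assume (a.1)–(a.3) and $0<\beta<d/2$. The optimal length of an honest interval for $\psi$ is*

$$n^{-\min(\gamma,1/2)+o(1)}.$$

*More precisely:*

*(i) For every $\eta>0$, if $\varepsilon$ is small enough, the interval $\hat\psi\pm n^{-\min(\gamma,1/2)+\eta}$ has coverage tending to one uniformly over $\mathcal M$. If $\gamma>1/2$ and $\varepsilon$ is small enough, then uniformly over $\mathcal M$,*

$$\hat\psi=\frac1n\sum_{i=1}^n(Y_i-b(X_i))(A_i-\omega(X_i))+o_P(n^{-1/2}).$$

*(ii) Every honest interval has maximal expected length at least $n^{-\min(\gamma,1/2)-o(1)}$. This holds even if $Y$ is binary and $X$ is known to be uniform.*

The exponent $\gamma$ is continuous and increasing in $\beta$. Solving $\gamma=1/2$ gives the threshold.

**Corollary.** *In $\mathcal M$, honest intervals of length $O(n^{-1/2})$ exist if $\beta>\beta^*(d)$ and do not exist if $\beta<\beta^*(d)$, where*

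$$\beta^*(d)=\begin{cases}d/4,&d\le6,\\ d^2/(2d+12),&6\le d\le18,\\ d(d-6)/(2d-4),&d\ge18.\end{cases}$$

Since $s\le3$, formula (1) gives

$$0<\gamma-\frac{2\beta}{2\beta+d}<\frac3{2\beta+d}.$$

The first order exponent $2\beta/(2\beta+d)$ can therefore always be improved. At a fixed ratio $\beta/d$, however, the improvement tends to zero as $d$ grows. For example, the ratio $0.3$ used by Li et al. (2005) permits root-n inference in $\mathcal M$ for $d\le8$ and rules it out for every $d\ge10$. Table 1 gives further values.

The third regime needs only one clipped function.

**Theorem 2.** *Let $d>6$ and $0<\beta<d(d-6)/(2d-4)$, so that $\gamma_3<1/2$. Let $X$ be uniform, and let $\omega$ range over the functions in (a.2) with $\omega\le(1+c_\omega)/2$. Let $Y$ given $(A,X)$ be Bernoulli with mean $A\tau(X)$. Here $\tau$ is a known smooth function into $[0,1]$ that vanishes on $[0,1/2]^d$ but not everywhere. Then the optimal lengths for $v$ and for $\psi/v$ are at least $n^{-\gamma_3-o(1)}$.*

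By Theorem 1(i) with $Y=A$, this exponent is sharp for $v$ when $\beta\ge(d+9)/4$. In particular, for $d\ge18$ the threshold $\beta^*(d)$ is already the threshold for $v$.

The two new regimes come from different configurations. In the second regime, $b$ and $\omega$ have kinks along two nearby parallel surfaces. The functional depends on the small offset between the surfaces, whose distribution is hard to learn. In the third regime, $h$ is mostly negative and rises above zero only along thin ridges. A ridge can contribute substantially to $\int h_+^2$ while its mass $\int h_+$ is too small to reveal its position.

## 4. Discussion/Conclusion

For clipped nuisance functions, the ratio $\beta/d$ still determines the rate of estimation of $b$ and $\omega$. It no longer determines the rate for $\psi$. A one-dimensional experiment with a matched ratio can therefore overstate the worst case performance available in high dimension.

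The results have several limits.

- They identify exponents, and leave open the factors $n^{o(1)}$ and the boundary case $\beta=\beta^*(d)$.
- The kernel is found by a finite search, with no claim of computational efficiency.
- Condition (a.3) sets aside the separate difficulty of a rough covariate density.
- The exponent for $v$ alone is not determined in general for $3/2<\beta<(d+9)/4$.
- The exponent for $\psi$ is not determined in the smaller model where $b$ is known to be unclipped.

## 5. Appendix

Throughout, $n$ is sufficiently large.

### 5.1 The upper bound

The first proposition says that a clipped function of small mass has weak kinks. Its proof uses a local scale of the kind introduced by Fefferman and Phong (1978). Let $\Pi_N$ be the $L_2[0,1]^d$ projection onto the piecewise polynomials of Step 3. For $\beta>3/2$ put $\theta=\min(2/3,\,2-3/\beta)$.

**Proposition 1.** *Let $F\in H(\beta,1)$ on $[-1,2]^d$. Suppose that $F_+$ or $(-F)_+$ has integral at most $\mu$ over this cube. Then*

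$$\|F_+-\Pi_NF_+\|_2^2\le C(N^{-2\beta}+e).$$

*One may take $e=0$ if $\beta\le3/2$, and $e=N^{-3}\mu^\theta$ if $\beta>3/2$. If $\beta\ge2$, one may also take $e=N^{-2}\mu$.*

**Proof.** Since $F_+=F+(-F)_+$, we may assume $\int F_+\le\mu$. The operator $\Pi_N$ is a product of commuting projections $\Pi^{(i)}$, one for each coordinate, so

$$\|(I-\Pi_N)F_+\|\le\sum_i\|(I-\Pi^{(i)})F_+\|.$$

By Fubini's theorem and Jensen's inequality it suffices to treat $d=1$.

At a zero $z\in[0,1]$ of $F$, define

$$r=r_z=\max_{0\le j\le m}|F^{(j)}(z)|^{1/(\beta-j)}\le1.$$

Taylor's formula gives $c\in(0,1)$ such that

$$|F^{(j)}(y)-F^{(j)}(z)|\le r^{\beta-j}/2\qquad(|y-z|\le cr,\ 0\le j\le m).$$

If $r>0$, the derivative attaining the maximum has no zero in this interval. By Rolle's theorem, $F$ has at most $m$ zeros there.

Let $I_z=[z-cr_z/2,\,z+cr_z/2]$ for zeros with $r_z>0$. Among intervals $I_z$ that share a point, all centers lie within $cr_z$ of the center $z$ of the longest. Each point therefore lies in at most $m$ of them. With $\mu_z=r_z^{-1}\int_{I_z}F_+$, we get

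$$\sum_zr_z\le C,\qquad\sum_zr_z\mu_z\le C\mu.\tag{5}$$

On a grid interval without a zero, $F_+$ equals $F$ or $0$, and a polynomial approximates it within $CN^{-\beta}$. On every other grid interval $G$, choose a zero $z$ and approximate by $0$. Each zero is chosen at most twice. If $cr_z/2<1/N$, then $|F|\le CN^{-\beta}$ on $G$. This covers all cases when $\beta\le1$.

Otherwise $G\subset I_z$. Put

$$u=1/(Nr),\qquad t=|F'(z)|/r^{\beta-1},\qquad a=\mu_z/r^\beta\le C.$$

If $\beta\le2$, then $t=1$ and $|F'|\asymp r^{\beta-1}$ on $I_z$. If $\beta>2$, then $|F''|\le2r^{\beta-2}$ on $I_z$. In both cases $|F|\le Cr^\beta u(t+u)$ on $G$. Also $F(y)\ge|F'(z)||y-z|/2$ on one side of $z$, up to a distance of order $rt$. Hence $t^3\le Ca$.

If $t\ge u$, then $\int_GF_+^2\le Cr^{2\beta+1}u^3t^2$. If $t<u$, then $\int_GF_+^2\le Cr^{2\beta+1}\min(u^5,u^2a)$. In either case

$$\int_GF_+^2\le Cr^{2\beta+1}\min(u^3a^{2/3},u^2a)=Cr\min\big(N^{-3}r^{2\beta-3}a^{2/3},\ N^{-2}r^{\beta-2}\mu_z\big).$$

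For $\beta\le3/2$, the first entry of the last minimum is at most $CN^{-2\beta}$, because $r\ge1/N$. For $\beta>3/2$ it is at most $CN^{-3}(r^\beta a)^\theta=CN^{-3}\mu_z^\theta$. For $\beta\ge2$ the second entry is at most $N^{-2}\mu_z$. Sum over $z$, using (5) and Hölder's inequality. ■

We next use the Yomdin–Gromov lemma, in its uniform form (Pila and Wilkie 2006, Section 5). Let $Z\subset[-1,1]^k$ be semialgebraic of dimension $d$, and let $r$ be a positive integer. Then $Z$ is the union of the images of finitely many semialgebraic $C^r$ maps on $(0,1)^d$ whose derivatives up to order $r$ are bounded by one. The number and complexity of the maps are bounded in terms of $k$, $r$ and the complexity of $Z$. Complexity refers to the number and degrees of the defining polynomials, and not to their coefficients.

**Proposition 2.** *Let $S\subset[0,1]^d$ be semialgebraic of bounded complexity. Let $P_j$ be at most $J$ polynomials of degree at most $m$, with $|P_j|\le1$ on $S$. There are at most $Cn^\varepsilon$ semialgebraic maps $\phi:[-1,2]^d\to S$ with the following properties.*

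*(i) The maps $\phi$ and $P_j\circ\phi$ have derivatives up to order $m+1$ bounded by one.*

*(ii) For each map, $|\det D\phi|$ is positive and varies by at most a factor of 3, and $\phi$ is at most $C$-to-one.*

*(iii) The sets $\phi([0,1]^d)$ cover $S$, except for volume at most $n^{-2}$.*

**Proof.** Let $1/\delta=\lceil n^{\varepsilon/(d(d+3))}\rceil$, and choose a fixed $r\ge m+3$ with $\delta^{r-1}\le n^{-2}$. We may assume $|S|>n^{-2}$. Apply the Yomdin–Gromov lemma to the graph of $(P_j)_j$ over $S$. This covers $S$ by boundedly many maps $\phi$ on $(0,1)^d$ that satisfy (i).

Put $\Delta=\det D\phi$. The regular preimages of a point form a discrete semialgebraic set of bounded complexity, so their number is bounded. The area formula gives $\int|\Delta|\le C|S|$. Comparing $\Delta$ with its Taylor polynomial on cubes of side $\delta$ gives

$$\|\Delta\|_\infty+\delta\|\nabla\Delta\|_\infty\le C(\delta^{-d}|S|+\delta^{r-1})\le C\delta^{-d}|S|.$$

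Call $y$ *bad* if $|\Delta(y)|<\delta|S|$, or if $y$ is within $3\delta^{d+3}$ of the boundary. The images of the bad points have total volume at most $C\delta|S|$.

Every other point lies in a grid cube of side $\delta^{d+3}$ whose concentric triple is contained in $(0,1)^d$. On the triple, $\Delta$ varies by at most $C\delta^2|S|\le\delta|S|/2$. Rescaling these triples to $[-1,2]^d$ gives at most $C\delta^{-d(d+3)}\le Cn^\varepsilon$ maps satisfying (i) and (ii).

The images of the bad points form a semialgebraic subset of $S$ of bounded complexity. Repeat the construction on that subset. Each repetition reduces the volume by a factor $C\delta$, so a bounded number of repetitions gives (iii). ■

**Proposition 3.** *We have $\dim V_b\le n^{2\varepsilon}(\ell w)^{-d}$. With probability at least $1-C/n$, uniformly over $\mathcal M$,*

$$\inf_{f\in V_b}\|b-c_b-f\|_2^2\le n^{2\varepsilon}\ell^{2\beta}w^s.$$

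*The same statements hold for $\omega$.*

**Proof.** There are $O(\log n)$ values of $\lambda$. Each contributes dimension at most $C\lambda^{-d}n^\varepsilon N^d\le Cn^\varepsilon(\ell w)^{-d}$. This proves the first claim.

*A good event.* The sets in all the $\mathcal A(Q)$ belong to one Vapnik–Chervonenkis class. For $U\in\{1,\,Y-c_b,\,Y-b(X)\}$, apply the relative VC inequality to the events $\{X\in S,\ \pm U>u\}$ and integrate over $u\in[0,1]$. With probability at least $1-C/n$, simultaneously for all $Q$ and $S\in\mathcal A(Q)$,

$$|(\mathbb P_n-P)U1_S|\le C\{(|Q|\log n/n)^{1/2}+\log n/n\}\le t_Q/2.\tag{6}$$

We work on this event. Let $h$ be a member of the net within $1/n$ of $h_b$. Then $h\in\mathcal H$, and it suffices to approximate $h_+$.

*The pieces cover the unit cube.* Given $x$, let $\lambda$ be the smallest dyadic number in $[\ell,1]$ with $\max_{f\in\mathcal H}|f(x)|\le C_1\lambda^\beta$. Let $Q\ni x$ have side $\lambda$. Then $x\in\Omega_Q$. If $\lambda>\ell$, minimality gives $f\in\mathcal H$ with $|f(x)|>8C_0\lambda^\beta$. Hence $|P_{h'}(x)|>6C_0\lambda^\beta$ for some $h'\in\mathcal H_Q$, and $x$ lies in a piece (3).

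*Each piece has small mass.* We claim that every piece $S$ of $Q$ satisfies

$$\min\Big(\int_Sh_+,\ \int_S(-h)_+\Big)\le Ct_Q.\tag{7}$$

On $\Omega_Q$ we have $|h|\le C\lambda^\beta$. This proves (7) when $\lambda=\ell$, because $\ell^{\beta+d}\le Ct_Q$.

On a piece of the first kind in (3), $h'_+=0$. Then (2) for $h'$ and (6) give $\int_S(b-c_b)g\le3t_Q/2$, and (7) follows.

On a piece of the second kind, put $S'=S\cap\{P_h<C_0\lambda^\beta\}$. This set belongs to $\mathcal A(Q)$ and contains $S\cap\{h<0\}$. On $S'$ we have $h'_+-h_+\ge3C_0\lambda^\beta$. Applying (2) to both functions gives $3C_0\lambda^\beta\mathbb P_n(S')\le2t_Q$. By (6), $\lambda^\beta|S'|\le Ct_Q$, and so $\int_S(-h)_+\le Ct_Q$.

*Approximation in a chart.* Let $x_Q$ be the lower corner of $Q$, and put

$$F(y)=\lambda^{-\beta}h(x_Q+\lambda\phi(y)).$$

The part of $F$ coming from $P_h$ has bounded Hölder norm by Proposition 2(i) and the choice of basis. So does the part coming from the Taylor remainder. Thus $F\in H(\beta,C)$.

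Write $R=\lambda/\ell$ and $\mu=R^{-\beta-d/2}\log n$. Let $j\le C$ be the maximum of $|\det D\phi|$. By (7) and Proposition 2(ii), $F_+$ or $(-F)_+$ has integral at most $C\mu/j$. Apply Proposition 1 and change variables back, which multiplies the squared error by at most $|Q|\lambda^{2\beta}j$. Since $j^{1-\theta}\le C$ and $N\asymp R/w$, the squared error on the chart is at most

$$C|Q|\ell^{2\beta}\{w^{2\beta}+e(R)\log n\}.$$

Here $e(R)=0$ for $\beta\le3/2$. For $\beta>3/2$ we may take

$$e(R)=w^3R^{2\beta-3-\theta(\beta+d/2)},$$

and for $\beta\ge2$ we may instead take $e(R)=w^2R^{\beta-2-d/2}$.

The first exponent of $R$ is negative when $\theta=2-3/\beta$. It equals $(4\beta-9-d)/3$ when $\theta=2/3$. So $e(R)\le w^3$ in the second regime.

In the third regime, the first bound increases in $R$ and the second decreases. They agree at $R=w^{-6/(2\beta+d-6)}$, where their value is $w^{(5d-2\beta)/(2\beta+d-6)}=w^s$.

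Thus the expression in braces is always at most $Cw^s\log n$. Sum over charts, cubes and scales. The uncovered set and the net contribute only $O(n^{-2}\log n)$. ■

**Proof of Theorem 1(i).** Condition on the training sample. Put $e_b=b-\hat b$ and $e_\omega=\omega-\hat\omega$, and let $\Pi$ be the projection onto $V$ in $L_2(\hat g)$. The bias of (4) is

$$\langle e_b,e_\omega\rangle_g-\langle\Pi(e_bg/\hat g),\Pi(e_\omega g/\hat g)\rangle_{\hat g}=\langle(I-\Pi)b,(I-\Pi)\omega\rangle_{\hat g}+O(\|\hat g-g\|_\infty\|e_b\|_2\|e_\omega\|_2).$$

By Proposition 3, the first term on the right is $O_P(n^{2\varepsilon}\ell^{2\beta}w^s)=O_P(n^{-\gamma+2\varepsilon})$.

Since $\beta_g>d/4$, the second term is $o_P(n^{-1/6-2\beta/(2\beta+d)})$. The difference $\min(\gamma_1,1/2)-2\beta/(2\beta+d)$ is largest at $\beta=d/4$, where it equals $1/6$. Also $\gamma\le\gamma_1$, because $s\le2\beta$. The second term is therefore $o_P(n^{-\min(\gamma,1/2)})$.

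We have $E\widehat K(X_1,X_2)^2\le C\dim V$. By Hoeffding's decomposition, the double sum in (4) has variance at most

$$C\{(\|e_b\|_2^2+\|e_\omega\|_2^2)/n+\dim V/n^2\}=o_P(1/n)+O(n^{-2\gamma+2\varepsilon}).$$

Here we used $(\ell w)^{-d/2}/n\asymp\ell^{2\beta}w^s$. Finally, the single sum in (4) differs from the corresponding sum of true residuals by a term with variance $o_P(1/n)$. Both assertions follow from Chebyshev's inequality. ■

### 5.2 The lower bounds

We compare two priors with matching moments, as in Lepski et al. (1999). The priors are independent across small cubes, as in Robins et al. (2009). Within each cube, a kink or a ridge follows a random surface.

Put $D=d-1$ and write $x=(x_1,x')$. Choose $\beta'$ with $\beta<\beta'<D$. Let $Z$ be the centered stationary Gaussian field on $\mathbb R^D$ with spectral density $(1+|\xi|^2)^{-\beta'-D/2}$. Its $\beta$-Hölder norm on $[0,1]^D$ is finite and has Gaussian tails. Its reproducing kernel space is the Sobolev space of order $\beta'+D/2$.

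Let $\Sigma$ be the covariance matrix of $Z(y_1),\ldots,Z(y_p)$. Let $\sigma(x|y_1,\ldots,y_p)$ be the conditional standard deviation of $Z(x)$ given these values. Every $G$ in the reproducing kernel space satisfies

$$\Big|\sum_i\zeta_iG(y_i)\Big|\le\|G\|(\zeta^T\Sigma\zeta)^{1/2}.\tag{8}$$

Hence $\sigma(x|y_1,\ldots,y_p)\ge|G(x)|/\|G\|$ whenever $G$ vanishes at all the $y_i$. Taking $G$ to be a rescaled bump gives a local nondeterminism bound (compare Berman 1973) for points of $[0,1]^D$:

$$\sigma(x|y_1,\ldots,y_p)\ge c\min_i|x-y_i|^{\beta'}.\tag{9}$$

We may also take $G$ to be a polynomial with bounded degree and coefficients, multiplied by a fixed cutoff. Its norm is then bounded.

**Proposition 4.** *With integrals over $[0,1]^{Dp}$:*

*(i) $\int(\det\Sigma)^{-1/2}dy\le C^pp!$.*

*(ii) If $2\beta'<D-1$ and $1<\nu<D$, then, uniformly in $x\in[0,1]^D$,*

$$\int(\det\Sigma)^{-1/2}\sigma(x|y_1,\ldots,y_p)^{-\nu}\,dy\le C_p.$$

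**Proof.** The determinant is a product of conditional variances. By (9),

$$(\det\Sigma)^{-1/2}\le C^p\prod_{i\ge2}\operatorname{dist}(y_i,\{y_1,\ldots,y_{i-1}\})^{-\beta'}.\tag{10}$$

The integral of the $i$th factor over $y_i$ is at most $Ci$. This proves (i).

For (ii), translate $x$ to $0$. By symmetry assume $|y_1|\le\cdots\le|y_p|$. Group the points in consecutive pairs. For a pair $(y,y')$, let $\vartheta$ be the sine of the angle between $y$ and $y'-y$.

There is an affine function with unit gradient that vanishes at both points and equals $|y|\vartheta$ at $0$. There is also a product of two affine functions with unit gradients that vanishes at both points and equals $|y||y'|$ at $0$. Choose the one with the larger value, and multiply over the pairs. Use one more affine factor if a point is unpaired. Since $\max(\vartheta,|y'|)^{-\nu}\le|y'|^{-1}\vartheta^{1-\nu}$, we obtain

$$\sigma^{-\nu}\le C_p\prod_{i\text{ odd}}|y_i|^{-\nu}\prod_{i\text{ even}}|y_i|^{-1}\vartheta_i^{1-\nu}.\tag{11}$$

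Consider the measure $d\Lambda=\vartheta^{1-\nu}dy\,dy'$ on $\{|y|\le r,\ |y|\le|y'|\le r'\}$. Since $\nu-1<D-1$, polar coordinates about $y$ give

$$\int\vartheta^{1-\nu}dy'\le Cr'^D,\qquad\int\vartheta^{1-\nu}|y'-y|^{-2\beta'}dy'\le Cr'^{D-2\beta'}.$$

The law of sines gives $\vartheta\ge\frac12\sin\angle(y,y')$, so also $\int\vartheta^{1-\nu}dy\le Cr^D$. By the Cauchy–Schwarz inequality, every nonempty set $T$ of at most $p$ points therefore satisfies

$$\int\operatorname{dist}(y,T)^{-\beta'}\operatorname{dist}(y',T\cup\{y\})^{-\beta'}d\Lambda\le C_p(rr')^{D-\beta'}.$$

For the first pair the first factor is absent, and the bound is $Cr^Dr'^{D-\beta'}$.

Now restrict to $r_i/2<|y_i|\le r_i$, with dyadic $r_1\le\cdots\le r_p\le C$. Integrate the product of (10) and (11), starting with the last points. The result is at most

$$C_p\,r_1^{D-\nu}\prod_{i\text{ even}}r_i^{D-1-\beta'}\prod_{i\ge3\text{ odd}}r_i^{D-\nu-\beta'}\le C_p\prod_{i\text{ odd}}r_i^{D-\nu}\prod_{i\text{ even}}r_i^{D-1-2\beta'}.$$

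All exponents on the right are positive, so the sum over dyadic radii converges. ■

*The priors.* Fix a large integer $M$. Let $\pi_0$ and $\pi_1$ be the laws of a Binomial$(M,1/2)$ variable $T$ conditioned to be even and odd. Integration against $\pi_0-\pi_1$ is a nonzero multiple of an $M$th finite difference.

From now on, $L$ is a power of $1/2$, and $w$ and $a$ are chosen as follows. Each construction specifies two profiles $k_1,k_2$ on $\mathbb R$.

- **Kink.** Let $\chi_0\ge0$ be smooth, compactly supported and equal to one near zero, and put $H_0(t)=t\chi_0(t)$. Set $k_2(t)=H_0(t)_+$ and $k_1(t)=k_2(t-w(T-1))$. Take
$$nL^{2\beta+d}\asymp1,\qquad w=L^{d/(d+6-\varepsilon)},\qquad a=L^\beta n^{-\varepsilon}.$$

- **Ridge.** Put $\kappa(t)=(1-t^2)_+$ and $w_T=w(T+1)$. Set $k_1(t)=k_2(t)=w_T^{-1}\kappa(t/w_T)$. Take
$$nL^{2\beta+d}w^6\asymp1,\qquad w=L^{d/(d-2-2\varepsilon)},\qquad a=L^\beta w^3n^{-\varepsilon}.$$

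We use the ridge only when $d>6$ and $\gamma_3<1/2$. Then $2\beta<d-4$, and we choose $\beta'$ with $2\beta'<D-1$.

Fix a nonzero smooth function $\chi:(0,1)^d\to[0,1]$ with compact support, and put

$$u_j(x)=\chi(x)k_j(x_1-Z(x')),\qquad j=1,2.$$

Divide $[0,1/2]^d$ into cubes of side $L$. On each cube let $(f_1,f_2)$ be an independent rescaled copy of $a(u_1,u_2)$, and let it vanish elsewhere. Under prior $i$, the variable $T$ has law $\pi_i$ and is independent of $Z$.

Each $f_j$ is the positive part of a function with Hölder norm at most $Cn^{-\varepsilon}(1+\max\|Z\|_{C^\beta})^C$, where the maximum is over the cubes. This norm is at most $K$ with probability tending to one. Also $\|f_j\|_\infty\to0$ deterministically.

Let $P_*$ make $Y,A,X$ independent, with Bernoulli$(c_b)$, Bernoulli$(c_\omega)$ and uniform laws. The law indexed by $(f_1,f_2)$ has $P_*$-density

$$1+\frac{Y-c_b}{c_b(1-c_b)}f_1(X)+\frac{A-c_\omega}{c_\omega(1-c_\omega)}f_2(X).\tag{12}$$

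Under this law, $b=c_b+f_1$, $\omega=c_\omega+f_2$ and $\psi=-\int f_1f_2$.

For a signed measure $\pi$, define

$$B_p(\pi)=\max_{j_1,\ldots,j_p\in\{1,2\}}\Big\|\int E_Z[u_{j_1}\otimes\cdots\otimes u_{j_p}]\,d\pi(T)\Big\|_2^2.$$

**Proposition 5.** *In both constructions $B_p(\pi_i)\le C^pp!$. For each fixed $p$, $B_p(\pi_0-\pi_1)\le C_pL^dw^\varepsilon$.*

**Proof.** Drop the factors $\chi$, and apply Plancherel's identity in the first coordinate of each of the $p$ points. Each squared norm is at most

$$\int_{[0,1]^{Dp}}\int_{\mathbb R^p}|\Phi(\zeta)|^2e^{-\zeta^T\Sigma(y)\zeta}\,d\zeta\,dy,\qquad\Phi(\zeta)=\int\prod_i\hat k_{j_i}(\zeta_i)\,d\pi.\tag{13}$$

The Fourier transforms $\hat k_j$ are bounded uniformly in $w$. The first assertion follows from Proposition 4(i). Now let $\pi=\pi_0-\pi_1$.

*Kink.* The profile $k_1$ is a translate of $k_2$, and $|\hat k_2(t)|\le C(1+|t|)^{-2}$. Therefore

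$$|\Phi(\zeta)|^2\le C_p\min\{1,(w|\zeta|)^{2M}\}\prod_i(1+|\zeta_i|)^{-4}.$$

Applying (8) to affine functions gives

$$\zeta^T\Sigma\zeta\ge c\Big|\sum_i\zeta_i\Big|^2+c\Big|\sum_i\zeta_iy_i\Big|^2.$$

Consider a shell $R\le\max_i|\zeta_i|<2R$ with $R\ge1$, and suppose the maximum is attained at $i=1$. Integration over $y_1$ gives a factor $CR^{-D}$. The profile at $\zeta_1$ gives a factor $R^{-4}$.

If all other $|\zeta_i|$ are at most $R/(2p)$, the remaining Gaussian factor is at most $e^{-cR^2}$. Otherwise, integrate $\zeta_1$ against that Gaussian factor. The other variables then contribute at most $C_pR^{-3}$.

The shell thus contributes at most $C_pR^{-d-6}\min\{1,(wR)^{2M}\}$. The region $\max_i|\zeta_i|<1$ contributes $O(w^{2M})$. If $2M>d+6$, the total is at most $C_pw^{d+6}=C_pL^dw^\varepsilon$.

*Ridge.* Put $\nu=D-\varepsilon$. All derivatives of $\hat\kappa$ are bounded, so

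$$|\Phi(\zeta)|^2\le C_p\min\{1,(w|\zeta|)^{2M}\}\le C_pw^{\nu-1}\sum_i|\zeta_i|^{\nu-1}.$$

Let $\Sigma'$ be the covariance matrix for the first $p-1$ points. A Gaussian calculation gives

$$\int|\zeta_p|^{\nu-1}e^{-\zeta^T\Sigma\zeta}d\zeta=C_p(\det\Sigma)^{-1/2}\{(\Sigma^{-1})_{pp}\}^{(\nu-1)/2}=C_p(\det\Sigma')^{-1/2}\sigma(y_p|y_1,\ldots,y_{p-1})^{-\nu}.$$

By symmetry and Proposition 4(ii), (13) is at most $C_pw^{d-2-\varepsilon}=C_pL^dw^\varepsilon$. ■

**Proposition 6.** *In both constructions, the total variation distance between the two mixture laws of the data tends to zero.*

**Proof.** It suffices to consider a Poisson sample of mean size $3n$, which contains $2n$ observations with probability tending to one. The cubes are then independent.

Consider one cube, with mean sample size $n_L=3nL^d$. Put $\delta^2=n_La^2\asymp n^{-2\varepsilon}$. Let $\mathcal L_0,\mathcal L_1$ be the mixture likelihood ratios relative to $P_*$.

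For fixed $u$ and $u'$, the two likelihood ratios have inner product $\exp(\delta^2\langle u,u'\rangle_*)$. Here $\langle\cdot,\cdot\rangle_*$ is the $L_2$ inner product with component weights $1/\{c_b(1-c_b)\}$ and $1/\{c_\omega(1-c_\omega)\}$. Expand the exponential and use Proposition 5. For each fixed integer $q\ge2$,

$$E_*(\mathcal L_0-\mathcal L_1)^2\le\sum_{p\ge1}\frac{(C\delta^2)^p}{p!}B_p(\pi_0-\pi_1)\le C_q(L^dw^\varepsilon+\delta^{2q}).\tag{14}$$

We also need to show that $\mathcal L_0$ is rarely small. Let $u,u'$ be independent draws from prior 0. They are nonnegative, and Proposition 5 gives $E\exp(c\int u\cdot u')\le2$ for a small $c$. Put

$$S=n_L^{-1}\sum_iu(X_i)\cdot u'(X_i).$$

In both constructions $\|u\|_\infty^2\le Cn_L$. The Poisson exponential formula then gives $Ee^{cS}\le2$, after reducing $c$.

Given the covariates, the pairs $(Y_i,A_i)$ are independent with a fixed law on four points. The hypercontractivity theorem for finite product spaces (O'Donnell 2014, Chapter 10) bounds the $L_q$ norm of a function by the $L_2$ norm of the function obtained on multiplying its degree $p$ component by $C_q^p$. In (12) this operation replaces $a$ by $C_qa$. With Jensen's inequality,

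$$E_*|\mathcal L_0-1|^q\le E\big(e^{C_q\delta^2S}-1\big)^{q/2}\le C_q\delta^q.\tag{15}$$

Finally,

$$(\sqrt{\mathcal L_0}-\sqrt{\mathcal L_1})^2\le2(\mathcal L_0-\mathcal L_1)^2+1\{\mathcal L_0<1/2\}.$$

By (14) and (15), the squared Hellinger distance over all cubes is at most $C_q(w^\varepsilon+L^{-d}\delta^q)$. This tends to zero if $q$ is large enough. ■

**Proof of Theorem 1(ii).** We use the following standard fact. Suppose that two priors put mass tending to one on the model, and that their mixtures have total variation distance tending to zero. Suppose the prior means of a functional differ by $\Gamma_n$ and its prior standard deviations are $o(\Gamma_n)$. Condition the priors on the model. Under either mixture, an honest interval then meets the $\Gamma_n/4$-neighborhoods of both means with probability at least $1-2\alpha-o(1)$. Its maximal expected length is therefore at least $c\Gamma_n$.

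In our constructions, the prior mean of $\int f_1f_2$ is

$$2^{-d}a^2\,E_T\int\varrho(t)k_1(t)k_2(t)\,dt.$$

Here $\varrho(t)=\int\chi(x)^2\varphi(x_1-t)\,dx$, where $\varphi$ is the density of $Z(0)$. The function $\varrho$ is smooth and positive.

*Second regime, with $\gamma_2<1/2$.* Use the kink. At offset $z=w(T-1)$, the inner integral equals

$$\int_z^\infty\varrho(t)H_0(t-z)H_0(t)\,dt-1\{z<0\}\int_z^0\varrho(t)(t-z)t\,dt.$$

The first term is smooth in $z$, so its $M$th difference is $O(w^M)$. The second term is present only for $T=0$, where it contributes $\varrho(0)w^3/6+O(w^4)$. Hence

$$\Gamma_n\asymp a^2w^3=n^{-\gamma_2-O(\varepsilon)}.$$

By independence across cubes, the prior standard deviations are $O(a^2L^{d/2})$. This is $o(\Gamma_n)$.

*Third regime, with $\gamma_3<1/2$.* Use the ridge. The inner integral is $\varrho(0)\|\kappa\|_2^2/\{w(T+1)\}+O(1)$. The $M$th difference of $1/(T+1)$ is nonzero. Hence

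$$\Gamma_n\asymp a^2/w=L^{2\beta}w^5n^{-2\varepsilon}=n^{-\gamma_3-O(\varepsilon)}.$$

The prior standard deviations are $O(L^{d/2}\Gamma_n)$.

In both regimes Proposition 6 applies, and $\varepsilon$ is arbitrary.

*Remaining cases.* These are classical. For $\beta\le3/2$, center (12) at constants slightly above the floors. Let $f_1=f_2$ be a sum of $k\asymp n^{2d/(4\beta+d)}$ disjoint bumps with independent random signs and height $a=k^{-\beta/d}n^{-\varepsilon}$. The chi-squared divergence of the mixture from the unperturbed law is at most $\exp(Cn^2a^4/k)-1$, which tends to zero. The functional changes by order $a^2\asymp n^{-\gamma_1-2\varepsilon}$.

For the bound $n^{-1/2-\varepsilon}$, keep $b$ and $\omega$ constant and change the covariance of $Y$ and $A$ by $n^{-1/2-\varepsilon}$. ■

**Proof of Theorem 2.** Use the ridge priors, and write $f=f_2$. Discard the outcome in (12) and generate a new one from its known law given $(A,X)$. This cannot increase total variation, so Proposition 6 still applies. We have

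$$v=c_\omega(1-c_\omega)+(1-2c_\omega)\int f-\int f^2.$$

The preceding proof shows that the prior means of $\int f^2$ differ by $\Gamma_n=n^{-\gamma_3-O(\varepsilon)}$, with standard deviations $o(\Gamma_n)$. That calculation did not use $\beta\ge(d+9)/4$.

Given $T$, the mean of $\int u_2$ is a smooth function of $w_T$. The prior means of $\int f$ therefore differ by $O(aw^M)$. Its standard deviations are $O(aL^{d/2})=o(n^{-1/2})$. Since $\gamma_3<1/2$, both quantities are $o(\Gamma_n)$ for small $\varepsilon$ and large $M$. This proves the bound for $v$.

Since $\tau f=0$, we have $\psi=c_\omega(1-c_\omega)\int\tau$ under both priors. This is a positive constant. As $v\to c_\omega(1-c_\omega)$, the ratio $\psi/v$ has a separation of the same order. ■

**Table 1: Critical smoothness for root-n inference, and rate exponents at $\beta/d=0.3$**

| $d$ | Threshold, unclipped | Threshold, clipped | Threshold, first order | Exponent, unclipped | Exponent, clipped | Exponent, first order |
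|---|---|---|---|---|---|---|
| 1 | 0.25 | 0.25 | 0.5 | 0.5 | 0.5 | 0.375 |
| 10 | 2.5 | 3.13 | 5 | 0.5 | 0.492 | 0.375 |
| 20 | 5 | 7.78 | 10 | 0.5 | 0.447 | 0.375 |
| 30 | 7.5 | 12.86 | 15 | 0.5 | 0.427 | 0.375 |
| 50 | 12.5 | 22.92 | 25 | 0.5 | 0.408 | 0.375 |
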